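# Worst-Case Limits on Estimating a Wilson Coefficient without Refitting the Parton Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wilson coefficient $c$ is biased when it is extracted with Parton Distribution Functions (PDFs) fitted under the Standard Model (SM). Zhu et al. correct this bias a posteriori. When the PDFs absorb a fixed share of the signal, their guarantee covers $|c|=o(n^{-1/4})$ for $n$ data points. We determine how far a correction can reach if the fitting code is only run with SM theory. The model is linear and Gaussian, with at most $\sqrt n$ PDF parameters and two flavours, one of which feels the operator. Errors are worst case over forward maps for which $c$ is well identified. A procedure may run $k$ rounds of SM fits, with any pseudo-data and covariance, and may apply the forward map and its transpose to a limited number of vectors.

For a bounded number of operations, $k\ge2$ and $|c|\le\lambda$ with $\lambda\ge n^{-1/2}$ small, the minimax error has order $n^{-1/2}+\lambda^{k+1}$. Two fits are therefore efficient for $|c|=o(n^{-1/6})$, and this exponent is optimal. Further from the SM there is a threshold. If the operator changes the predictions of every PDF by a relative amount at most $\lambda<1$, then $O(\log^2n)$ operations give root-$n$ accuracy. For each $\lambda>1$ there is an interval of coefficients, away from the SM, on which at least of order $n^{1/10}$ operations are needed, although $O(\log\log n)$ refits would suffice.

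## 1 Introduction

PDFs are usually fitted under the assumption that the SM is exact. If the data contain the effect of a higher-dimensional operator, the fit absorbs part of it, and a later extraction of the Wilson coefficient $c$ is biased [2, 3]. The bias can be removed by fitting $c$ and the PDFs together, or by repeating the PDF fit at several values of $c$. Both remedies require the fitting code to be run with modified theory [4].

Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman [1] recently proposed a cheaper route for Deep Inelastic Scattering (DIS) data. They estimate $c$ with the SM PDF held fixed, and correct this estimate $\hat c_0$ by one step along the efficient influence function. Their efficiency theorem assumes $|\hat c_0-c|=o_p(n^{-1/4})$. When the PDF absorbs a fixed share of the signal, the error of $\hat c_0$ is proportional to $c$, so the theorem covers $|c|=o(n^{-1/4})$. They treat one flavour and name several flavours as a next step.

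We ask how far any such correction can go if the fitting code is never given modified theory. With one flavour and uncorrelated data, a bounded number of SM fits gives root-$n$ accuracy over a fixed range of $c$. A second flavour that does not feel the operator changes the answer. In the worst case over regular forward maps, we prove the following.

- **Close to the SM**, a fixed number $k\ge2$ of SM fits is efficient for $|c|=o(n^{-1/(2k+2)})$. No procedure with $k$ rounds and a bounded number of operations has a better exponent.
- **At a fixed distortion $\lambda<1$**, root-$n$ accuracy with $n^{o(1)}$ operations takes $(1+o(1))\log n/(2\log(1/\lambda))$ rounds. The distortion is the largest relative change that the operator makes to the predictions of any PDF.
- **At a distortion $\lambda>1$**, on a suitable interval away from the SM, root-$n$ accuracy takes polynomially many operations.

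The lower bounds hold for arbitrary randomised procedures, even with noiseless data. The forward maps that force them are constructed for the purpose and are not derived from QCD.

Several ingredients come from earlier work. Our estimators use the classical defect-correction iteration [5]. The exponent $1/(2k+2)$ also appears as a sufficient nuisance rate for higher-order orthogonal moments [6]. Cheng [7] counts the Newton iterations that suffice for efficiency when the nuisance is refitted at each step. Lower bounds for algorithms that see a random matrix through matrix–vector products are developed in [8–11], and we borrow from [10] the idea of hiding a structured matrix behind a random rotation. The stagnation of transpose-free iterations on a cyclic shift is also classical [12]. The new difficulty is that our procedures have both exact weighted least-squares solves and transposed products, and need to recover only one scalar.

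Sect. 2 defines the model and the procedures. Sect. 3 constructs the estimators, Sect. 4 states the lower bounds, and Sect. 5 discusses their scope. The proofs are in Appendices A and B.

## 2 PDF Model

### 2.1 Forward Map

Let $f=(f_1,f_2)\in\mathbb R^m$ collect the basis coefficients of two flavours. Let $A_1,A_2$ be their SM design matrices, which we call tables. The $n$ data points are Gaussian with known covariance $\Sigma$ and mean

$$\nu(c)\odot A_1f_1+A_2f_2,\qquad \nu_i(c)=1+q_ic+q_i^2c^2,\qquad q_i=Q_i^2/\Lambda^2\in[0,1].$$

This describes, for example, an operator that couples to up quarks but not to down quarks. Without the second flavour it is the unconstrained model of [1].

Multiplying the data by $(n\Sigma)^{-1/2}$ and writing $\epsilon=n^{-1/2}$ gives

$$y=\mu+\epsilon z,\qquad \mu=K_cf,\qquad K_\theta=K_0+\theta K_{\rm lin}+\theta^2K_{\rm quad},\qquad z\sim\mathcal N(0,I_n).$$

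Here $\theta$ denotes a trial value of the coefficient. Let $\Pi_\theta$ project onto the orthogonal complement of the range of $K_\theta$. The efficient direction is $\delta=\Pi_c\dot K_cf$, where the dot denotes the derivative in $\theta$. An estimator is efficient if $\hat c-c=\epsilon\,\delta^\top z/\|\delta\|^2+o_p(\epsilon)$.

### 2.2 Regular Instances

Let $\Theta\subset[-2,2]$ be a compact interval of positive length. The class $\mathcal M_n(\Theta,\lambda,L)$ contains all instances with $m\le\sqrt n$, $c\in\Theta$ and $K_0$ injective that satisfy the following for all $h\in\mathbb R^m$ and $\theta\in\Theta$:

- **(M1)** $\|K_0f\|\le L$, and $\|K_{\rm lin}h\|,\ \|K_{\rm quad}h\|\le L\|K_0h\|$;
- **(M2)** $\|K_\theta h\|\ge\|K_0h\|/L$, and $\|\mu-K_\theta h\|\ge|\theta-c|/L$;
- **(M3)** $\|(K_\theta-K_0)h\|\le\lambda\|K_0h\|$.

These conditions do not depend on the PDF basis. Condition (M2) says that no PDF can imitate a wrong coefficient, and it implies $\|\delta\|\ge1/L$. We call $\lambda$ the *distortion*. If the two flavours can nearly cancel in the SM predictions, $\lambda$ can be large even when every $\nu_i$ is close to one.

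### 2.3 Procedures without a Refit

A procedure knows $y$, $\Sigma$, the $q_i$, the dimensions and the class. It learns about the tables through two kinds of operation.

- A **table product** multiplies a chosen vector by $A_1$, $A_2$, $A_1^\top$ or $A_2^\top$.
- An **SM fit** takes pseudo-data $\tilde y$ and a positive definite matrix $\Omega$, and returns the minimiser of $(\tilde y-K_0h)^\top\Omega(\tilde y-K_0h)$. We write ${\rm Fit}(\tilde y)$ when $\Omega=I$.

A *$(k,B)$-procedure* makes at most $B$ operations, with its fits grouped into at most $k$ rounds. The inputs of a round are fixed before any of its outputs is seen. Table products may be made adaptively before, between and after the rounds. Randomisation and all other computation are unrestricted.

This covers Monte Carlo replicas, down-weighting of high-energy data, the modified covariance of the Theory Covariance Method [4], and gradient steps on the joint likelihood.

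The *minimax error* $\mathcal E_n(k,B)$ is the infimum of the $e$ for which some $(k,B)$-procedure has $\mathbb P(|\hat c-c|\le e)\ge3/4$ on every instance in the class.

## 3 Estimation from SM Fits

### 3.1 Estimation Strategy

**Close to the SM.** For $k\ge2$, set $h_{-1}=0$ and compute

$$h_0={\rm Fit}(y),\qquad h_j=-{\rm Fit}(K_{\rm lin}h_{j-1}+K_{\rm quad}h_{j-2}),\quad 1\le j<k.$$

The residual of the second fit, $\hat g=K_{\rm lin}h_0+K_0h_1$, estimates $\delta$. With $\rho=\max(\lambda,\epsilon^{1/2})$, let $\hat c_{\rm near}$ minimise $|S_k|$ on $[-2\rho,2\rho]$, where

$$S_k(\theta)=\hat g^\top\Big(y-K_\theta\sum_{j<k}\theta^jh_j\Big).$$

This is a $(k,3k)$-procedure. For $k=2$ it makes two least-squares solves, as does the estimator of [1]. The second solve is used twice, to orthogonalise the score and to move the PDF with $\theta$.

**Any distortion below one.** Starting from $F_0=0$, iterate

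$$F_{j+1}(\theta)={\rm Fit}\big(y-(K_\theta-K_0)F_j(\theta)\big).$$

Each iterate is a polynomial in $\theta$, so one round of $2j+1$ fits gives all coefficients of $F_{j+1}$. Let $\hat c_{\rm far}$ minimise $\|y-K_\theta F_k(\theta)\|$ on $\Theta$. This is a $(k,3k^2)$-procedure.

### 3.2 Results

**Theorem 1.** *Fix $L$. The following hold as $n\to\infty$, uniformly over $\mathcal M_n(\Theta,\lambda,L)$.*

*(a) Fix $k\ge2$. There is $\lambda_0(L)\in(0,1/2]$ such that, uniformly in $\lambda\le\lambda_0$ with $\Theta=[-\lambda,\lambda]$,*

$$\hat c_{\rm near}-c=\epsilon\,\frac{\delta^\top z}{\|\delta\|^2}+O_p\big(\lambda^{k+1}+\lambda\epsilon+\epsilon^{3/2}\big).$$

*(b) Fix $\lambda<1$ and any $\Theta$. Then $|\hat c_{\rm far}-c|\le2L^2\lambda^k+O_p(\epsilon)$, uniformly in $k$.*

*(c) If the second flavour is absent and $\Sigma$ is diagonal, then for any $\Theta$ and $\lambda$, two rounds and a bounded number of operations give error $O_p(\epsilon)$.*

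*(d) If fits may use $K_\theta$ at chosen values of $\theta$, then for any $\Theta$ and $\lambda$, $O(\log\log n)$ fits and table products give error $O_p(\epsilon)$.*

**Remark 1.** By (a), $\hat c_{\rm near}$ is efficient when $\lambda=o(n^{-1/(2k+2)})$. The proof then also gives $\|\hat g-\delta\|=o_p(1)$, so the usual normal interval with standard error $\epsilon/\|\hat g\|$ has the correct asymptotic coverage. Part (d) is a standard consequence of superlinear convergence, in the spirit of [7], and is included for comparison.

## 4 Lower Bounds

### 4.1 SM Fits

Define

$$\Theta_\lambda=[-\lambda,\lambda]\quad\text{if }0<\lambda<1,\qquad \Theta_\lambda=\Big[\frac{1+\lambda}2,\lambda\Big]\quad\text{if }1<\lambda\le2.$$

Taking the largest coefficient equal to $\lambda$ fixes the units of $c$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\lambda\in(0,2]$ with $\Delta=|1-\lambda|>0$. Let $L\ge C/\Delta$, $1\le k\le B$ and $n\ge CB^{10}$. For every $(k,B)$-procedure there is an instance in $\mathcal M_n(\Theta_\lambda,\lambda,L)$ on which, with probability at least $3/4$,*

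$$|\hat c-c|\ \ge\ \frac{\Delta^3}{CB^{7/2}}\,\min(\lambda,1)^{k+1}.$$

*This holds even if the procedure is told $\mu$. The instance has uncorrelated data and $q_i\in\{0,q\}$, for any prescribed $q\in(0,1/10]$.*

**Corollary 3.** *Consider $\mathcal M_n(\Theta_\lambda,\lambda,L)$ with a fixed $L\ge C/\Delta$ and $n$ large.*

*(a) For fixed $k\ge2$ and $B\ge3k$, and for $n^{-1/2}\le\lambda\le\lambda_0$,*

$$\mathcal E_n(k,B)\asymp n^{-1/2}+\lambda^{k+1}.$$

*(b) For fixed $\lambda<1$, the number of rounds that is necessary and sufficient for error $O(n^{-1/2})$ with $n^{o(1)}$ operations is*

$$(1+o(1))\,\frac{\log n}{2\log(1/\lambda)}.$$

*(c) For fixed $\lambda\in(1,2]$ and $B\le(n/C)^{1/10}$, the minimax error is at least of order $n^{-7/20}$, for any number of rounds.*

**Remark 2.** No bounded number of operations is uniformly consistent on a fixed $\Theta_\lambda$. Since $q$ is arbitrarily small, this failure and the threshold at $\lambda=1$ both occur with all $\nu_i$ as close to one as we wish. By Theorem 1(c), they are caused by the second flavour.

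**Remark 3.** In the construction, the PDF lives on a cycle. Each round of fits lets the procedure advance one site around it, in one direction only. For $\lambda<1$ the true PDF has weight about $\lambda^k$ on the first unvisited site. For $\lambda>1$ it is concentrated just behind the starting site, where the procedure does not arrive.

### 4.2 Two Larger Classes of Procedures

The estimator of [1] makes its second solve with $K_{\hat c_0}$, so it is not literally a $(k,B)$-procedure. Some fitting codes also accept Lagrange multipliers. Neither freedom restores uniform consistency with a bounded number of operations.

**Proposition 4.** *Assume the conditions of Theorem 2.*

*(a) Let $\lambda<1$, and allow each SM fit to add a term $-2\ell^\top K_\theta h$ to its objective, with $\ell$ and $\theta$ among its inputs. Then Theorem 2 holds with $\lambda^{k+1}$ replaced by $4^{-k}\lambda^{2k+1}$.*

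*(b) Let $\lambda\le1/2$. After the $k$ rounds, allow the last of the $B$ operations to be a fit with $K_{\theta_*}$ at a data-dependent $\theta_*\in\Theta_\lambda$, returning the PDF and the residual. Then Theorem 2 holds with the lower bound $\lambda^{3k+3}/(CB^{11})$.*

Part (b) with $k=1$ covers the one-step estimator of [1], with $\hat c_0$ restricted to $\Theta_\lambda$. We do not claim that the exponents in Proposition 4 are sharp.

## 5 Discussion and Conclusion

With two solves, both at the SM point, the range of efficient inference grows from $|c|=o(n^{-1/4})$ to $|c|=o(n^{-1/6})$. For two flavours this exponent is optimal in the worst case. Further from the SM, the relevant quantity is the distortion, which depends on how well the data separate the flavours as well as on the size of $\nu-1$.

The lower bounds concern problems in which the number of operations is much smaller than the number of PDF parameters. With eight basis functions, as in the examples of [1], the tables can be read in full and a refit costs almost nothing. Our hard tables are badly conditioned and have entries of both signs, so a method that exploits the structure of QCD evolution could do better.

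The polynomial bound for $\lambda>1$ has two further restrictions. First, the instance is regular on $\Theta_\lambda$, but we make no such claim between $\Theta_\lambda$ and the SM point. Second, the bound does not extend to fits with multipliers. One such fit performs the step $h\mapsto h+\tau(K_0^\top K_0)^{-1}K_\theta^\top(y-K_\theta h)$, and for small $\tau$ these steps converge geometrically to the refit, by (M1) and (M2).

The case $\lambda=1$, the exact exponents in Proposition 4, and hadronic data remain open.

## A Validity of the Estimators

In this appendix, constants may depend on $L$, on $k$ in part (a), and on $\lambda$ in part (b). For the analysis we choose PDF coordinates in which $K_0^\top K_0=I$. Then ${\rm Fit}(\tilde y)=K_0^\top\tilde y$ and $\|f\|\le L$. Put $E_\theta=K_0^\top(K_\theta-K_0)$.

**Lemma 5.** *Let $H_\theta$ be deterministic $n\times n$ matrices, continuously differentiable on an interval of bounded length. Suppose $H_\theta$ and $H'_\theta$ have norm $O(1)$ and rank $O(m)$. Then $z^\top H_\theta\mu$, $\mu^\top H_\theta z$ and $\epsilon z^\top H_\theta z$ are $O_p(1)$ uniformly in $\theta$. In particular, $y^\top H_\theta y=\mu^\top H_\theta\mu+O_p(\epsilon)$ uniformly in $\theta$.*

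*Proof.* Each of the three quantities, and its derivative, has bounded absolute mean. For the quadratic form, this is because $\mathbb E|z^\top Hz|$ is at most the nuclear norm of $H$ and $\epsilon m\le1$. The supremum is at most the absolute value at one point plus the integral of the absolute derivative. ∎

**Proof of Theorem 1(a).** We have $\|h_0\|=O_p(1)$ and $\|h_j\|\le C^j\|h_0\|$. For small $\theta$, the recursion gives $\sum_{j\ge0}\theta^jh_j=(I+E_\theta)^{-1}K_0^\top y$. Define

$$N_\theta=I-K_\theta(I+E_\theta)^{-1}K_0^\top,\qquad S(\theta)=\hat g^\top N_\theta y.$$

Then $N_\theta K_\theta=0$ and $N_0=\Pi_0$. Since $\hat g^\top K_0=0$, uniformly on $[-2\rho,2\rho]$,

$$|S-S_k|=\Big|\hat g^\top(K_\theta-K_0)\sum_{j\ge k}\theta^jh_j\Big|=O_p(\rho^{k+1}).\tag{A.1}$$

Write $\hat g=Xy$ with $X=\Pi_0K_{\rm lin}K_0^\top$, which has rank at most $m$. Both $X\mu$ and $N_c^\top X\mu$ equal $\delta+O(\rho)$. As $N_c\mu=0$,

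$$S(c)=\epsilon\,\mu^\top X^\top N_cz+\epsilon^2z^\top X^\top N_cz.$$

Because ${\rm tr}(X^\top N_0)=0$, the quadratic form has mean $O(m\rho)$. Its standard deviation is $O(\sqrt m)$. Hence $S(c)=\epsilon\,\delta^\top z+O_p(\epsilon\rho)$.

Differentiating $N_\theta K_\theta f=0$ gives $N_c'\mu=-N_c\dot K_cf=-\delta+O(\rho)$. By Lemma 5,

$$S'(\theta)=-\|\delta\|^2+O(\rho)+O_p(\epsilon)$$

uniformly on $[-2\rho,2\rho]$. For small $\lambda_0$, with probability tending to one, $S'\le-1/(2L^2)$ on this interval and $S$ has a zero in it at

$$c^*=c+\epsilon\,\delta^\top z/\|\delta\|^2+O_p(\epsilon\rho).$$

The minimising property gives $|S(\hat c_{\rm near})|\le2\sup|S-S_k|$. By Eq. (A.1), $\hat c_{\rm near}-c^*=O_p(\rho^{k+1})$. Finally, $\rho^{k+1}\le\lambda^{k+1}+\epsilon^{3/2}$ and $\epsilon\rho\le\lambda\epsilon+\epsilon^{3/2}$. ∎

**Proof of Theorem 1(b).** Now $y-K_\theta F_k(\theta)=N_\theta y$ with

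$$N_\theta=I-K_\theta\sum_{j<k}(-E_\theta)^jK_0^\top.$$

Since $\|E_\theta\|\le\lambda<1$, this matrix and its first two derivatives are bounded on $\Theta$, uniformly in $k$. From $K_0^\top\mu=(I+E_c)f$ we get $N_c\mu=K_c(-E_c)^kf$, which has norm at most $2L\lambda^k$. By (M2), $\|N_\theta\mu\|\ge|\theta-c|/L$.

Lemma 5, applied to $(N_\theta^\top N_\theta)'$, shows that $\|N_\theta y\|^2-\|N_\theta\mu\|^2$ has Lipschitz constant $O_p(\epsilon)$. Comparing the objective at $\hat c_{\rm far}$ and at $c$ gives

$$L^{-2}|\hat c_{\rm far}-c|^2\le4L^2\lambda^{2k}+O_p(\epsilon)\,|\hat c_{\rm far}-c|,$$

and the claim follows. ∎

**Proof of Theorem 1(c).** Here $K_\theta=D_\theta K_0$, where $D_\theta={\rm diag}\,\nu(\theta)$ has entries in $[3/4,7]$. Let $\Gamma(\theta,\theta')=(D_\theta^{-1}-D_{\theta'}^{-1})/(\theta-\theta')$, extended by continuity. On a grid $\{\theta_i\}\subset\Theta$ of mesh $\tau$, two rounds give

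$$\hat\mu_j=K_{\theta_j}{\rm Fit}(D_{\theta_j}^{-1}y),\qquad g_{ij}=\Pi_0\Gamma(\theta_i,\theta_j)\hat\mu_j.$$

Let $\hat c$ minimise $\max_{i,j}|g_{ij}^\top D_\theta^{-1}y|$ on $\Theta$.

We have $\Pi_0D_\theta^{-1}\mu=(\theta-c)\delta_\theta$ with $\delta_\theta=\Pi_0\Gamma(\theta,c)\mu$, and (M2) gives $\|\delta_\theta\|\ge1/(7L)$. If $\theta_i$ is nearest to $\theta$ and $\theta_j$ is nearest to $c$, then $g_{ij}=\delta_\theta+O(\tau)+O_p(\epsilon\sqrt m)$. So for a small fixed $\tau$, with probability tending to one,

$$\max_{i,j}|g_{ij}^\top D_\theta^{-1}\mu|\ge|\theta-c|/C\quad\text{for all }\theta\in\Theta.$$

The left side vanishes at $\theta=c$. By Lemma 5, replacing $\mu$ by $y$ changes it by $O_p(\epsilon)$, uniformly in $\theta$. Hence $\hat c-c=O_p(\epsilon)$. ∎

**Proof of Theorem 1(d).** A fit to $y$ at $\theta$, with result $h$, gives $\chi(\theta)=\|\Pi_\theta y\|^2$ and $\chi'(\theta)=-2(y-K_\theta h)^\top\dot K_\theta h$. By (M1) and (M2), $\Pi_\theta$ has bounded derivatives on a fixed neighbourhood of $\Theta$. The function $\chi_0(\theta)=\|\Pi_\theta\mu\|^2$ vanishes at $c$ and is at least $(\theta-c)^2/L^2$ on $\Theta$. By Lemma 5, the first three derivatives of $\chi-\chi_0$ are uniformly $O_p(\epsilon)$.

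With probability tending to one, $\chi'$ therefore has a zero within $O_p(\epsilon)$ of $c$. On a fixed neighbourhood of that zero, $\chi''\ge L^{-2}$ and $\chi'''$ is bounded. Minimising $\chi$ over a sufficiently fine fixed grid gives starting points from which the secant method for $\chi'$ converges with order $(1+\sqrt5)/2$. It reaches accuracy $\epsilon$ in $O(\log\log n)$ steps. ∎

## B Proof of the Lower Bounds

Here $C$ denotes absolute constants. We draw the instance at random and bound the error of a fixed procedure.

### B.1 The Hard Instance

Put

$$\eta=\frac{\Delta}{10B},\qquad n_1=2k+2,\qquad n_2=B+2,\qquad n_3=4000\,n_1n_2B.$$

Let $\mathcal H=\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes\mathbb R^{n_3}$, of dimension $M\le CB^5$. The coordinates of the first factor are called *sites* and are indexed modulo $n_1$. Let $J$ move site $i$ to site $i+1$. Let $W$ be the positive diagonal matrix on the second factor with $W^2={\rm diag}(\omega,1,2,\dots,B+1)$.

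Let $b=b_1\otimes b_2\otimes b_3$ be a product of unit vectors. Here $b_1$ is the basis vector at site $0$, and $b_2$ has first coordinate $1/\sqrt2$ and no zero coordinate.

As $\omega\to0$, the vectors $W^{2i}b_2$ for $1\le i\le B+1$ converge to a basis of the hyperplane orthogonal to the first axis, by the Vandermonde determinant. We can therefore fix $\omega>0$ and a unit vector $a_2$ with

$$a_2^\top b_2\ge\tfrac12,\qquad a_2^\top W^{2i}b_2=0\quad(1\le i\le B+1).\tag{B.1}$$

Let $G$ be an $M\times M$ matrix of independent standard normals, and let $U,V$ be Haar orthogonal matrices on $\mathcal H\oplus\mathcal H$. The three matrices are independent. With $\kappa=\eta\Delta^2/(300\sqrt M)$, define on $\mathcal H\oplus\mathcal H\oplus\mathbb R$

$$\bar P(s)(x,x',x_0)=\Big(x-sJx,\ \ x'-\tfrac s4J^\top x'-\kappa Gx,\ \ x_0,\ \ sx_0-b^\top x'\Big).$$

Set $P(s)=P_0+sP_1=U\bar P(s)WV^\top$. Here $W$ acts on both copies of $\mathcal H$, and $U,V,W$ leave the scalar coordinates unchanged.

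Put $\alpha=(1-\eta)/(q+q^2\lambda)$ and $R=P_0-\alpha P_1$. For a large number $w$ fixed below, the tables are

$$A_1=\begin{pmatrix}wI\\ \alpha P_1\end{pmatrix},\qquad A_2=\begin{pmatrix}-wI\\ R\end{pmatrix},$$

with $q_i=0$ on the upper block and $q_i=q$ on the lower block. Pad them with zero rows to length $n$, and take $\Sigma=I/n$. Then $m=4M+2\le\sqrt n$. Omitting the zero rows,

$$K_\theta(h,h')=\big(w(h-h'),\ P(s)h-R(h-h')\big),\qquad s=s(\theta)=\alpha(q\theta+q^2\theta^2).\tag{B.2}$$

Since $q\le1/10$ and $\eta\le\Delta/10$, on $\Theta_\lambda$ we have

$$\tfrac12\le s'\le2,\qquad|s|\le s(\lambda)=(1-\eta)\lambda,\qquad\big||s|-1\big|\ge\Delta/4.$$

Define

$$v(s)=(I-sJ)^{-1}b,\qquad u(s)=(I-\tfrac s4J)^{-1}b,\qquad\Phi(\theta)=s-\kappa\,u(s)^\top Gv(s).$$

The mean of the data is $\mu=(0,U\bar\mu)$, where

$$\bar\mu=(b,0,1,\gamma),\qquad\gamma=s\big((1-\eta)\lambda\big)-\kappa\,b^\top Gb.$$

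For $\theta\in\Theta_\lambda\cup\{0\}$, the first three blocks of $\bar P(s)$ form an invertible block-triangular map. The left kernel of $\bar P(s)$ is spanned by

$$\bar g(s)=\big(\kappa(I-sJ^\top)^{-1}G^\top u(s),\ u(s),\ -s,\ 1\big),\qquad \bar g(s)^\top\bar\mu=\gamma-\Phi(\theta).\tag{B.3}$$

Thus $\mu$ lies in the range of $K_\theta$ exactly when $\Phi(\theta)=\gamma$.

### B.2 Regularity

The event $\|G\|\le3\sqrt M$ has probability at least $1-e^{-M/2}\ge0.99$ [13]. We work on this event, so that $\kappa\|G\|\le\eta\Delta^2/100$.

On $\Theta_\lambda$ we have $\|v\|\le4/\Delta$ and $\|u\|\le2$. Their derivatives in $s$ are bounded by $16/\Delta^2$ and $1$. It follows that

$$\tfrac14\le\Phi'\le3.\tag{B.4}$$

The identities $v-b=sJv$ and $u-b=sJu/4$ give

$$\big|\Phi((1-\eta)\lambda)-\gamma\big|\le6\kappa\|G\|\lambda/\Delta\le0.06\,\eta\lambda.$$

So $\Phi=\gamma$ has a unique solution $c\in\Theta_\lambda$, and it lies in $[(1-2\eta)\lambda,\lambda]$. This is the true coefficient, and $f$ is defined by $K_cf=\mu$.

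Fix $w$ so large that $\|R\|/w\le\eta/2$ on our event. Use $w(h-h')$ and $WV^\top h$ as PDF coordinates, and undo the rotation $U$. Eq. (B.2) becomes $K_\theta=T(I\oplus\bar P(s))$, where $\|T-I\|\le\eta/2$ and $T$ fixes every vector whose upper block is zero.

In these coordinates the singular values of $K_0$ lie in $[1-\eta,C]$, and $\|K_\theta-K_0\|\le|s|\le(1-\eta)\lambda$. This proves (M3). Since $\alpha q\le1$, we also have $\|K_{\rm lin}\|,\|K_{\rm quad}\|\le1$.

The inverse of the first three blocks of $\bar P(s)$ has norm at most $C/\Delta$. This gives $\|K_0f\|\le C/\Delta$ and the first half of (M2). The second half follows from Eqs. (B.3) and (B.4), because $\|\bar g(s)\|\le C$. The instance is therefore in $\mathcal M_n(\Theta_\lambda,\lambda,L)$.

### B.3 Simulating the Procedure

We give the procedure $\mu$, so that the noise becomes part of its own randomisation. We also give it

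$$g=\big(R^\top U\bar g(0)/w,\ \ U\bar g(0)\big),\tag{B.5}$$

which spans the left kernel of $K_0$ on the nonzero rows.

In a fit, the zero rows can be removed by completing the square, which only shifts the pseudo-data. The normal equations then give

$$K_0(h,h')=\tilde y-\frac{g^\top\tilde y}{g^\top\Omega^{-1}g}\,\Omega^{-1}g=:(r_{\rm up},r_{\rm low}).$$

By Eq. (B.2), $h-h'=r_{\rm up}/w$ and $P_0h=r_{\rm low}+Rr_{\rm up}/w$. Every operation thus reduces to three kinds of step:

- a *forward product* with a linear combination of $P_0$ and $P_1$;
- a *transposed product* with such a combination;
- a *solve* of $P_0h=r$, with the solves grouped into $k$ rounds.

We execute a step by multiplying its input by $U^\top$ or $V^\top$, computing with at most one product by $G$ or $G^\top$, and multiplying the result by $U$ or $V$. In a round, all right-hand sides are multiplied by $U^\top$ before any is solved.

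The initial information is produced in the same way, starting with the product $G^\top b$, which determines $\gamma$. In total there are at most $B+1$ transposed products and at most $20B$ products with the random matrices. The *history* consists of these products and the procedure's randomisation.

The next lemma is the usual conditioning argument for adaptive products [14, 15].

**Lemma 6.** *The process can be realised together with independent standard normal vectors $\xi_1,\dots,\xi_{20B}\in\mathcal H\oplus\mathcal H$ so that the following holds. If the $i$th product is with $X\in\{U,U^\top,V,V^\top,G,G^\top\}$, its output lies in the span of $\xi_i$, the earlier outputs of $X$ and the earlier inputs of $X^\top$. For $G$ and $G^\top$, the first half of $\xi_i$ is used.*

*Moreover, let $\mathcal V$ and $\mathcal U$ be the spans of the inputs of $G$ and of $G^\top$. If $u,v$ are determined by the history, then $u^\top Gv$ is conditionally normal with standard deviation ${\rm dist}(u,\mathcal U)\,{\rm dist}(v,\mathcal V)$.*

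*Proof.* By induction on the products, the matrices remain independent given the history, and each is a known part plus an unexplored part. For $G$, the unexplored part is a standard normal matrix from $\mathcal V^\perp$ to $\mathcal U^\perp$. This gives the second claim. For $U$ and $V$, it is a uniform isometry between the orthogonal complements of the vectors already seen on the two sides.

The known part maps into the stated span. The unexplored part contributes a multiple of a standard normal vector, or of a uniform unit vector, in the relevant complement. In the latter case, multiply by an independent $\chi$-distributed radius. Complete the vector to $\xi_i$ with independent normal components, which lie in the stated span. If there is no unexplored contribution, draw $\xi_i$ afresh. In every case $\xi_i$ is standard normal and independent of the past. ∎

### B.4 What the Procedure Can Reach

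Cut the $\xi_i$ into their $40n_1n_2B$ slices along the third factor, and let $E\subset\mathbb R^{n_3}$ be the span of these slices. After $t$ transposed products, define

$$\mathcal Z_t=\mathbb R^{n_1}\otimes{\rm span}\{W^2b_2,\dots,W^{2t}b_2\}\otimes b_3\ +\ \mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes E,$$

$$\mathcal S[i,i']={\rm span}\{J^lb:\ i\le l\le i'\}+\mathcal Z_t.$$

The space $\mathcal Z_t$ is invariant under $J$ and $J^\top$. It contains both halves of every $\xi_i$ and $W\xi_i$.

Call the inputs of $U$ and the outputs of $U^\top$ *data vectors*. Call the inputs of $V$ and the outputs of $V^\top$, multiplied by $W$, *PDF vectors*.

**Lemma 7.** *After $j$ rounds, and until the next round's solves, the following inclusions hold.*

| Vectors | Lie in |
|---|---|
| Data vectors | $\mathcal S[0,j]\oplus\mathcal S[-j,0]$ |
| PDF vectors | $\mathcal S[0,j-1]\oplus\mathcal S[1-j,0]$ |
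| Inputs of $G$, outputs of $G^\top$ | $\mathcal S[0,j-1]$ |
| Inputs of $G^\top$, outputs of $G$ | $\mathcal S[-j,0]$ |

*Proof.* By Lemma 6, the outputs of $U^\top$, $V^\top$, $G$ and $G^\top$ respect the table whenever the earlier vectors do. It remains to check the inputs. Initially they are $b$ for $G^\top$, and $(b,0)$ and $(\kappa G^\top b,b)$ for $U$. These agree with $j=0$.

A forward product takes a PDF vector $(x,x')$ and queries $Gx$. It returns a combination of $(x,x'-\kappa Gx)$ and $(Jx,J^\top x'/4)$, which is an allowed data vector.

A transposed product applies $G^\top$ to the second half of a data vector. Each half of the resulting PDF vector is $W^2$ times an element of $\mathbb R^{n_1}\otimes b_2\otimes b_3+\mathcal Z_t$. It therefore lies in $\mathcal Z_{t+1}$.

A solve in round $j+1$ takes a data vector $(r,r')$ from stage $j$ and queries $Gr$. It returns the PDF vector $(r,r'+\kappa Gr)$, which agrees with stage $j+1$. ∎

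The subspace $E$ is uniformly distributed, so the squared projection of $b_3$ onto it has mean $1/100$. By Markov's inequality, with probability at least $0.98$ there is a unit vector $a_3\perp E$ with $a_3^\top b_3\ge1/\sqrt2$.

Let $\pi:\mathcal H\to\mathbb R^{n_1}$ contract the last two factors with $a_2\otimes a_3$. It has norm one and commutes with $J$. By Eq. (B.1), it annihilates $\mathcal Z_t$, and $\pi b=\beta b_1$ with $\beta\ge1/3$. Hence, for every site $l$ outside $[i,i']$ modulo $n_1$,

$${\rm dist}(x,\mathcal S[i,i'])\ge|(\pi x)_l|.\tag{B.6}$$

For $0\le l<n_1$,

$$(\pi v(s))_l=\frac{\beta s^l}{1-s^{n_1}},\qquad(\pi u(s))_l=\frac{\beta(s/4)^l}{1-(s/4)^{n_1}}.\tag{B.7}$$

### B.5 Proof of Theorem 2 and Corollary 3

We may assume $\hat c\in\Theta_\lambda$. Put $s=s(\hat c)$. By Lemma 6, given the history, $\Phi(\hat c)-\gamma$ is normal with standard deviation

$$\sigma=\kappa\,{\rm dist}(u(s),\mathcal U)\,{\rm dist}(v(s),\mathcal V).$$

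Its absolute value is at least $\sigma/10$ with probability at least $0.92$. Intersect this event with those of Sects. B.2 and B.4. The intersection has probability at least $0.89$, and on it Eq. (B.4) gives

$$|\hat c-c|\ge\sigma/30.\tag{B.8}$$

If $\hat c<(1-3\eta)\lambda$, then $|\hat c-c|\ge\eta\lambda$, which exceeds the claimed bound. Otherwise $s\ge(1-7\eta)\lambda$. Since $\eta k\le1/10$, this gives $s\ge0.3\lambda$ and $s^k\ge0.3\lambda^k$.

By Lemma 7, $\mathcal U\subset\mathcal S[-k,0]$ and $\mathcal V\subset\mathcal S[0,k-1]$. We apply Eqs. (B.6) and (B.7).

- Site $1$ gives ${\rm dist}(u(s),\mathcal U)\ge s/12$.
- If $\lambda<1$, site $k$ gives ${\rm dist}(v(s),\mathcal V)\ge s^k/3$.
- If $\lambda>1$, then $1<s\le2$, and site $n_1-1$ gives ${\rm dist}(v(s),\mathcal V)\ge1/6$.

Thus $\sigma\ge\kappa\min(\lambda,1)^{k+1}/C$, where $\kappa\ge\Delta^3/(CB^{7/2})$.

With probability at least $0.89$, the instance is therefore in the class and the error is at least the claimed bound. By averaging, the bound holds with at least this probability for some fixed instance in the class. This proves Theorem 2. ∎

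Corollary 3 follows from Theorems 1 and 2, apart from the lower bound $n^{-1/2}$ in part (a). For that bound, take $G=0$, fixed $U,V$, and $\gamma=s(\pm\epsilon/10)$. The checks of Sect. B.2 apply with $c=\pm\epsilon/10$. The two instances have the same tables, and their means differ by at most $0.4\epsilon$. Their total variation distance is below $1/2$, so no procedure has error less than $\epsilon/10$ with probability $3/4$ on both. ∎

### B.6 Proof of Proposition 4

In both parts, the counts of products in Sect. B.3 still hold.

**(a)** A fit with a multiplier is an ordinary fit to $\tilde y+\Omega^{-1}p$, for any $p$ with $K_0^\top p=K_\theta^\top\ell$. By Eq. (B.2), we can take

$$p=\ell+(R^\top p'/w,\ p'),\qquad P_0^\top p'=sP_1^\top\ell_{\rm low},$$

where $s=s(\theta)$ and $\ell_{\rm low}$ is the lower block of $\ell$. The factors $V$ and $W$ cancel from the equation for $p'$. If $\ell_{\rm low}$ has data vector $(r,r')$, one solution has data vector

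$$\big(-sJ^\top r+\kappa G^\top r'',\ r''\big),\qquad r''=-sJr'/4.$$

In each round, multiply all the $\ell_{\rm low}$ by $U^\top$ first, then form the vectors $p$, and then solve as before. This adds one site on the negative side of the first half and one on the positive side of the second half.

The induction in Lemma 7 now gives data vectors in $\mathcal S[-j,j]\oplus\mathcal S[-j,j]$ and PDF vectors in $\mathcal S[-j,j-1]\oplus\mathcal S[1-j,j]$. At the end, $\mathcal V\subset\mathcal S[-k,k-1]$ and $\mathcal U\subset\mathcal S[-k,k]$. Using site $k$ for $v$ and site $k+1$ for $u$ in Sect. B.5 gives $\sigma\ge\kappa4^{-k}\lambda^{2k+1}/C$. ∎

**(b)** Apply Sect. B.5 to $\theta_*$, viewed as an estimator. At an additional failure probability of $0.08$, we get

$$|\theta_*-c|\ge e:=\kappa\lambda^{k+1}/C.$$

Put $s_*=s(\theta_*)$. The last fit is simulated as in Sect. B.3, with $\bar g(s_*)$ in Eq. (B.5) and a solve with $P(s_*)$.

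The only new input of $G^\top$ is $u(s_*)$. By Eq. (B.3), the first half $r$ of the right-hand side lies in $\mathcal S[0,k]+(I-s_*J^\top)^{-1}\mathcal S[0,k-1]$. The solve queries $G$ at $(I-s_*J)^{-1}r$, and all other inputs of $G$ stay in $\mathcal S[0,k-1]$. Therefore

$$(I-s_*J^\top)(I-s_*J)\,\mathcal V\subset\mathcal S[-1,k],\qquad(I-\tfrac{s_*}4J)\,\mathcal U\subset\mathcal S[-k,1].$$

Apply these two bounded maps to $v(s)$ and $u(s)$, where $s=s(\hat c)$. Eq. (B.6) at sites $k+1$ and $2$ gives

$${\rm dist}(v(s),\mathcal V)\ge|s|^k|s-s_*|/C,\qquad{\rm dist}(u(s),\mathcal U)\ge|s|\,|s-s_*|/C.$$

If $|\hat c-c|\ge\min(e/2,\eta\lambda)$, the claim holds. Otherwise $|s-s_*|\ge e/4$ and $s\ge(1-7\eta)\lambda$. Eq. (B.8) then gives $|\hat c-c|\ge e^3/C\ge\lambda^{3k+3}/(CB^{11})$. The total probability is at least $0.81$, and averaging over instances completes the proof. ∎
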